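# Fair Correlation Clustering within a Factor of 7/3 + ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study correlation clustering in which every cluster must respect a lower and an upper bound on the fraction of each color. Ahmadian, Epasto, Kumar and Mahdian obtained ratio $256$ for the upper bound $\alpha=1/2$, ratio $16.48C^2$ for $C$ equally represented colors, and a conditional ratio linear in $t$ for $\alpha=1/t$. We give a randomized $(7/3+\varepsilon)$-approximation for all three cases and, more generally, for any lower and upper bounds that are multiples of $1/t$. The output is exactly fair, the number of colors is unrestricted, and the running time is polynomial for fixed $t$ and $\varepsilon$. Some restriction on the bounds is necessary: with arbitrary upper bounds, the problem is NP-hard to approximate within a polynomial factor.

## 1 Introduction

Correlation clustering [7] asks for a partition of a signed complete graph that disagrees with as few signs as possible. In the fair version the vertices are colored, and no color may be over- or under-represented in a cluster.

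Ahmadian, Epasto, Kumar and Mahdian [2] approached this problem through *fairlets* [12], which are small fair sets from which clusters are assembled. When each color may fill at most an $\alpha$ fraction of a cluster, they proved ratio $256$ for $\alpha=1/2$ and ratio $16.48C^2$ for $\alpha=1/C$ with $C$ colors. For $\alpha=1/t$ they proved ratio $O(t\gamma)$, assuming a $\gamma$-approximation for fairlet decomposition with median cost.

Our main result replaces these three ratios by $7/3+\varepsilon$ and removes the assumption. It also covers the lower and upper bounds of Bera et al. [8], whenever these are multiples of $1/t$. The ratio depends neither on $t$ nor on the number of colors. The exponent of the running time does depend on $t$ and $\varepsilon$, so we claim no improvement when $t$ grows with the input.

The main tool is a pivot rounding of a linear program over fair sets. It selects each set with probability *exactly* equal to its LP weight, so the selected sets have room, in expectation, for exactly the vertices of the input. We show that the fluctuations around this expectation are cheap to repair when clusters are small. Large clusters are found beforehand by dynamic programming and sampling. Fairlets are used only in the repair, so their size does not enter the ratio.

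**Related work.**

*Fairness in correlation clustering.* Ahmadi et al. [1] gave ratio $O(C^2\max_i p_i^2)$ for color proportions $1:p_2:\dots:p_C$. Chakraborty et al. [10] obtained $O(C^{3.81})$ for arbitrary proportions and $O(C^{1.6}\log^{2.81}C)$ for equal ones. For two equally represented colors, the closest fair clustering to a given clustering can be found exactly [11]. This turns an unconstrained $\rho$-approximation into a fair $(2\rho+1)$-approximation, which with [6] gives a ratio just below $11/3$. Friggstad and Mousavi [15] and Ahmadian and Negahbani [3] gave LP roundings that may violate the fairness constraints. The latter handles general upper bounds.

*Correlation clustering.* Pivoting and its analysis by triangles are due to Ailon, Charikar and Newman [4]. Cohen-Addad, Lee and Newman [14] broke the factor $2$ using Sherali–Adams relaxations, which imply the triangle constraints used below. Cao et al. [9] introduced the cluster LP, and Azizeddin and Kipouridis [6] recently reached a ratio slightly below $4/3$. These roundings shrink the sets that they sample and so do not preserve fairness.

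*Techniques.* From [9] we take the cluster LP, the sampling of a set through a pivot, edge budgets, and the use of covariance inequalities. Our variance certificate and our approximate separation of the dual follow the approach of García-Soriano and Schohn [16]. Treating near-cliques separately is in the spirit of preclustering [13]. Exhaustive sampling comes from [5, 18].

## 2 Problem Statement

**Correlation clustering.** The input is a complete graph $G=(V,E^+\cup E^-)$ on $n$ vertices. The cost of a partition $\mathcal C$ of $V$ is the number of positive edges between clusters plus the number of negative edges inside clusters.

Let $N[u]$ consist of $u$ and its positive neighbors, and put $d(u)=|N[u]|$. Let $e(S)$ be the number of positive edges inside $S$, and let $\oplus$ denote symmetric difference. Define
$$\psi(S)=\binom{|S|}2-2e(S),\qquad \mathrm{cost}(S)=\frac12\sum_{u\in S}|N[u]\oplus S|=\psi(S)+\frac12\sum_{u\in S}(d(u)-1).$$
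For a family $\mathcal K$ of sets, write $\psi(\mathcal K)=\sum_{S\in\mathcal K}\psi(S)$. Every clustering satisfies
$$\mathrm{cost}(G,\mathcal C)=\sum_{S\in\mathcal C}\mathrm{cost}(S)=|E^+|+\psi(\mathcal C).\tag{1}$$

**Fairness constraints.** The vertices are partitioned into nonempty color classes $V_c$, with bounds $0\le\beta_c\le\alpha_c\le1$. A set $S$ is *fair* if
$$\beta_c|S|\le|S\cap V_c|\le\alpha_c|S|\qquad\text{for every color }c.$$
A clustering is fair if all its clusters are, and $\mathrm{OPT}$ is the least cost of a fair clustering. Disjoint unions of fair sets are fair, so the instance is feasible exactly when $V$ is fair. We assume that it is.

Except in Theorem 3.5, all bounds are multiples of $1/t$ for a fixed integer $t$. Hence every $\alpha_c\ge1/t$, and at most $t$ colors have $\beta_c>0$.

Throughout, $0<\eta\le1/(1000t)$ is a constant. The notation $O(\cdot)$ hides absolute constants, and $O_t(\cdot)$ hides factors that depend only on $t$. To *guess* a quantity means to try all of its polynomially many values.

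## 3 Overview of Results

**Templates and pieces.** By (1), a good clustering has few pairs and many positive edges inside its clusters. We control these two quantities separately. A *template* is a collection of colored slots that satisfies the fairness bounds, and it fixes the number of pairs in a cluster. A *piece* is a set of vertices placed in a template, and it supplies the positive edges. The remaining slots are filled with leftover vertices. The first lemma repairs a small mismatch between slots and vertices.

**Lemma 3.1.** *The following can be done in polynomial time.*

*(a) Partition any fair set into fair sets of size at most $2t^3$, called fairlets.*

*(b) Suppose that vertices of a fair set $U$ are placed in distinct slots of their own colors in some templates. Let $D$ be the number of empty slots plus the number of unplaced vertices. Find a fair set $X\subseteq U$ of size $O_t(D)$ that contains all unplaced vertices, such that in each template the vertices outside $X$ form a fair set.*

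**Large and small clusters.** Random rounding will leave a mismatch of about $\sqrt{\mathrm{OPT}}$ vertices. This is harmless only if clusters are much smaller than $\sqrt{\mathrm{OPT}}$. The second lemma disposes of the larger clusters, and the third handles what remains.

**Lemma 3.2.** *Fix $\delta\in(0,1)$, and suppose that $\mathrm{OPT}$ exceeds a sufficiently large constant. There are an integer $L$ with $2t^3\le L\le\delta\sqrt{\mathrm{OPT}}$ and a division of an optimal fair clustering $\mathcal O$ into $\mathcal O_{\rm large}$ and $\mathcal O_{\rm small}$, where small clusters have size at most $2L$, with the following property.*

*Let $V_{\rm small}$ be the union of the small clusters, and let $B$ be the number of positive edges between different large clusters. Given $\mathrm{OPT}$ and $L$, a randomized polynomial-time algorithm lists families of disjoint fair sets. With probability at least $\eta/4$, some listed family $\mathcal K$ satisfies:*

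1. *$V'=V\setminus\bigcup\mathcal K$ is fair;*
2. *$|V'\oplus V_{\rm small}|\le\delta\,\mathrm{OPT}/L$;*
3. *$\psi(\mathcal K)\le\psi(\mathcal O_{\rm large})+\frac43B+O(\eta)\mathrm{OPT}$.*

**Lemma 3.3.** *Suppose we are given $L\ge1$ and $Z$ such that some fair clustering has cost at most $Z$ and clusters of size at most $L$. Then a randomized polynomial-time algorithm finds a fair clustering of expected cost at most $(7/3+O(\eta))Z+O_t(L\sqrt Z)$.*

Lemmas 3.1 and 3.2 are proved in Appendix A, and Lemma 3.3 in Section 4.

> **Algorithm 1: Fair correlation clustering**
> 1. Guess $\mathrm{OPT}$, $L$, and a family $\mathcal K$ from the list of Lemma 3.2.
> 2. Let $G'$ be the graph induced on $V'=V\setminus\bigcup\mathcal K$, with every edge made negative if it has an endpoint $u$ with $d(u)>L/\eta$ in $G$.
> 3. Guess $Z$, and apply Lemma 3.3 to $G'$ with size bound $2L$ to obtain $\mathcal C'$.
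> 4. Among $\{V\}$ and all candidates $\mathcal K\cup\mathcal C'$, output the cheapest fair clustering.

The three lemmas give the main theorem.

**Theorem 3.4.** *Fix $t$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm for fair correlation clustering with any number of colors and any bounds that are multiples of $1/t$. It always outputs a fair clustering, and with probability at least $1-2^{-n}$ the cost is at most $(7/3+\varepsilon)\mathrm{OPT}$.*

*Proof.* If $\mathrm{OPT}$ is at most a constant, we find an optimum by trying every set of that many edges as the set of disagreements. Otherwise, consider the correct guesses and a family $\mathcal K$ as in Lemma 3.2.

A vertex $u$ of a small cluster $S$ with $d(u)>L/\eta$ has $|N[u]\oplus S|\ge L/(2\eta)$, and it has at most $2L$ edges inside $S$. Hence Step 2 changes at most $8\eta\,\mathrm{OPT}$ signs inside small clusters.

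Apply Lemma 3.1(b) to $V'$ with the small clusters as templates, and split the resulting set $X$ into fairlets. This gives a fair clustering $\mathcal O'$ of $V'$ with clusters of size at most $2L$. It agrees with $\mathcal O$ on $V'\setminus X$, and $|X|=O_t(\delta\,\mathrm{OPT}/L)$.

Let $\psi'$ denote $\psi$ in $G'$, and put $Z=\mathrm{cost}(G',\mathcal O')$. Every vertex has at most $L/\eta$ positive edges in $G'$. So for some $\rho=O(\eta)+O_t(\delta/\eta)$,
$$Z\le \mathrm{OPT}-B+\rho\,\mathrm{OPT},\qquad \psi'(\mathcal O')\le\psi(\mathcal O_{\rm small})+\rho\,\mathrm{OPT}.$$
By (1) and Lemma 3.3,
$$\mathbb E\,\psi(\mathcal C')\le\mathbb E\,\psi'(\mathcal C')=\psi'(\mathcal O')+\mathbb E\,\mathrm{cost}(G',\mathcal C')-Z\le\psi(\mathcal O_{\rm small})+\tfrac43(\mathrm{OPT}-B)+O(\rho)\mathrm{OPT}.$$
Adding $|E^+|+\psi(\mathcal K)$ shows that $\mathcal K\cup\mathcal C'$ has expected cost at most $(7/3+O(\rho))\mathrm{OPT}$.

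Choose $\eta$, and then $\delta$, so that this is at most $(7/3+\varepsilon/2)\mathrm{OPT}$. By Markov's inequality, one run succeeds with constant probability. The best of linearly many runs gives the theorem. ∎

The three settings of [2] are the cases $\beta_c=0$ and $\alpha_c=1/t$, with $t=2$, $t=C$ and general $t$. The next theorem, proved in Appendix A, shows that the bounds cannot be left unrestricted.

**Theorem 3.5.** *If the upper bounds $\alpha_c$ are arbitrary unit fractions given in the input, then fair correlation clustering is NP-hard to approximate within $n^{1/22}$, even when all $\beta_c=0$.*

## 4 Clustering with Small Clusters

This section proves Lemma 3.3. If $Z=0$, the components of the positive graph are the solution, so assume $Z>0$.

### 4.1 A linear program over fair sets

The *core* of a set $S$ is $S^\circ=\{u\in S:\eta|S|\le d(u)\le|S|/\eta\}$. We count only the positive edges inside cores, and accordingly put
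$$\hat c(S)=\mathrm{cost}(S)+2\big(e(S)-e(S^\circ)\big).$$
A vertex $u\in S\setminus S^\circ$ has at most $\min(d(u),|S|)\le2\eta|N[u]\oplus S|$ positive edges in $S$. Therefore $\hat c(S)\le(1+8\eta)\mathrm{cost}(S)$.

The LP has a variable $z_S\ge0$ for each nonempty fair set $S$ with $|S|\le L$. It also has a variable $\nu_T\ge0$ for each triangle $T$ of three positive edges. With $d(T)=\max_{u\in T}d(u)$, it reads
$$\min\ \sum_S z_S\hat c(S)+\eta^{-5}\sum_T\frac{\nu_T}{d(T)}\quad\text{subject to}\quad\sum_{S\ni u}z_S=1\ \ \forall u,\qquad\sum_{S:\,|S^\circ\cap T|\ge2}z_S\le1+\nu_T\ \ \forall T.$$
In a partition, at most one cluster contains two vertices of a given triangle. The LP may violate this condition at a price, which is what allows us to solve it. The proof of the next lemma is in Appendix B.

**Lemma 4.1.** *A feasible solution with polynomial support and value at most $(1+10\eta)Z$ can be found in polynomial time.*

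Fix such a solution, with each $\nu_T$ as small as possible, and call its value $\mathrm{LP}$. For an edge $e$, put $y_e=\sum_{S:\,e\subseteq S^\circ}z_S$ and $x_e=1-y_e$. Let $k(S)=\binom{|S|}2-\binom{|S^\circ|}2$. Then
$$\mathrm{LP}\ \ge\ \sum_Sz_S\hat c(S)=|E^+|+\sum_Sz_S\binom{|S|}2-2\sum_{E^+}y_e=\sum_{E^+}x_e+\sum_{E^-}y_e+\sum_Sz_Sk(S).\tag{2}$$

### 4.2 Rounding with exact marginals

> **Algorithm 2: Choosing templates and pieces**
> 1. Let $R=V$. All sets with $z_S>0$ are *active*.
> 2. *Retire* each active $S$ with $|S^\circ\cap R|<\eta|S|$: deactivate it, and with probability $z_S$ *open* it with piece $P_S=\emptyset$. If $R=\emptyset$, stop.
> 3. Choose a uniformly random pivot $v\in R$. Open at most one of the active sets with $v\in S^\circ$, choosing $S$ with probability $z_S$, and give it the piece $P_S=S^\circ\cap R$.
> 4. Deactivate all sets with $v\in S^\circ$. Remove $v$ and the new piece, if any, from $R$. Go to Step 2.

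Call each retirement, and each execution of Step 3, a *draw*. Every set in the support takes part in exactly one draw, so it is opened with probability exactly $z_S$. The pieces are disjoint. We show that they keep most of the positive edges that the LP keeps.

**Lemma 4.2.** $\displaystyle\mathbb E\sum_{S\text{ opened}}e(P_S)\ge\sum_{E^+}y_e-\Big(\frac23+4\eta\Big)\mathrm{LP}.$

*Proof.* Let $y'_e$ be the current weight of the active sets whose cores contain $e$. The numbers $x_e$ keep their initial values. Consider the potential
$$\Phi=\sum_{S\text{ opened}}e(P_S)+\sum_{e\in E^+,\,e\subseteq R}\Big(y'_e-\frac23x_e\Big)-\frac23\sum_{e\in E^-,\,e\subseteq R}y'_e.$$
By (2), it starts at a value of at least $\sum_{E^+}y_e-\frac23\mathrm{LP}$. It ends at $\sum e(P_S)$. We show that the pivot steps and the retirements each lose at most $2\eta\,\mathrm{LP}$ in expectation.

*Notation for triples.* Consider a pivot step and a triple $\{v_1,v_2,v_3\}\subseteq R$. Edge $i$ is the edge opposite $v_i$, and $\{i,j,k\}=\{1,2,3\}$ throughout. Let $\tau$ be the active weight of cores containing all three vertices. Let $b_i$ be the active weight of cores containing edge $i$ but not $v_i$.

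Write $\tau^0\ge\tau$ and $b_i^0\ge b_i$ for the initial values, and put $a_i=1-\tau^0-b_j^0-b_k^0$. Thus $a_i$ bounds the weight of the cores that meet the triple in $v_i$ alone. Since $x_j=a_i+b_k^0$, we have
$$0\le a_i\le1-\tau-b_j-b_k,\qquad x_j\ge a_i+b_k.\tag{3}$$
If the triple is a positive triangle $T$, its LP constraint gives, with $\nu=\nu_T$,
$$a_i\ge b_i-\nu.\tag{4}$$

*The effect of one pivot.* If $v_i$ is the pivot, edge $i$ lands inside the piece with probability $\tau$. It stays inside $R$ with probability $1-\tau-b_j-b_k$, and its active weight is then $b_i$. So its expected contribution to the change of $\Phi$ is $g_i/3$, where
$$g_i=\begin{cases}(\tau+b_j+b_k)(2x_i-3b_i)&\text{if edge $i$ is positive,}\\[2pt] 2\tau+2b_i(\tau+b_j+b_k)&\text{if edge $i$ is negative.}\end{cases}$$
If the pivot is an endpoint of $e$, then $e$ contributes $\frac23x_e$ when it is positive and $\frac23y'_e$ when it is negative. Hence
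$$3|R|\cdot\mathbb E[\text{change of }\Phi]\ge\sum_{\text{triples}}\sum_ig_i+4\sum_{e\subseteq R}x_ey'_e.\tag{5}$$

*A variance inequality.* Fix $v\in R$ and $W\subseteq R\setminus\{v\}$. Let $m$ be the active weight of cores containing $v$. Summing over these cores, Cauchy–Schwarz gives
$$m\sum z_S|S^\circ\cap W|^2-\Big(\sum z_S|S^\circ\cap W|\Big)^2\ge0.$$
Expand the left side over ordered pairs from $W$. A diagonal pair $(u,u)$ contributes $y'_{uv}(m-y'_{uv})\le x_{uv}y'_{uv}$. A pair $(v_j,v_k)$ of distinct vertices, with $v_i=v$, contributes
$$m\tau-(\tau+b_j)(\tau+b_k)\le\tau a_i-b_jb_k.$$

Call a positive edge *loose* if $y'_e\le\frac52x_e$. For each $v$, apply the inequality twice: to $W=R\setminus\{v\}$, and to the set of vertices of $R$ joined to $v$ by loose edges. In a triple, let $\mu_i=1$ if both edges at $v_i$ are loose, and $\mu_i=0$ otherwise. Summing over $v$ gives
$$\sum_{\text{triples}}\sum_i(1+\mu_i)(\tau a_i-b_jb_k)\ge-2\sum_{e\subseteq R}x_ey'_e.$$
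Consequently, the right side of (5) is at least the sum over all triples of
$$F=\sum_i\big[g_i-(1+\mu_i)(\tau a_i-b_jb_k)\big].$$

*Bounding $F$.* We claim that $F\ge0$ if the triple has a negative edge, and that $F\ge-4\nu(\tau+b_1+b_2+b_3)$ otherwise. Put $q=b_1b_2+b_1b_3+b_2b_3$.

**Case 1: no positive edge.** Here $F=\tau(6+2\sum b_i-\sum a_i)+5q\ge0$.

**Case 2: only edge 1 is positive.** Here
$$F=\tau\Big(2x_1-3b_1+4+2b_2+2b_3-\sum a_i\Big)+2x_1(b_2+b_3)+5b_2b_3.$$
This is nonnegative because $2x_1\ge a_2+a_3$ and $3b_1+a_1\le4$.

**Case 3: only edge 3 is negative.** Here $\mu_1=\mu_2=0$, and
$$\begin{aligned}F={}&\tau\big(2x_1+2x_2-3b_1-3b_2+2+2b_3-a_1-a_2-(1+\mu_3)a_3\big)\\&+2x_1(b_2+b_3)+2x_2(b_1+b_3)-(5-\mu_3)b_1b_2.\end{aligned}$$
By (3), $x_1+x_2$ is at least $a_1+a_2$, and it is also at least $2a_3+b_1+b_2$. So the coefficient of $\tau$ is at least $2-2b_1-2b_2\ge2\tau$. Since $x_1\ge b_2$ and $x_2\ge b_1$,
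$$F\ge2\tau^2+2b_1^2+2b_2^2-(5-\mu_3)b_1b_2.$$
This is nonnegative if $\mu_3=1$. Otherwise we may assume that edge 1 is not loose, so $\tau+b_1>\frac52x_1\ge\frac52b_2$.

If $b_1\ge2b_2$, then $F\ge(b_1-2b_2)(2b_1-b_2)\ge0$. If $b_1<2b_2$, then $\tau>\frac52b_2-b_1>0$, and so
$$F\ge4b_1^2-15b_1b_2+\tfrac{29}2b_2^2.$$
This form has discriminant $225-232<0$, so it is nonnegative.

**Case 4: all edges are positive.** Here
$$F=\tau\sum_i\big(2x_i-3b_i-(1+\mu_i)a_i\big)+2\sum_ib_i(x_j+x_k)-\sum_i(5-\mu_i)b_jb_k.$$
By (3), $\sum x_i\ge\sum(a_i+b_i)$. Together with (4), this shows that the coefficient of $\tau$ is at least $-\sum\mu_ib_i-3\nu$. Thus
$$F\ge-3\nu\tau+\sum_ib_iw_i-\sum_i(5-\mu_i)b_jb_k,\qquad\text{where } w_i=2(x_j+x_k)-\mu_i\tau.$$
By (3) and (4), $x_j+x_k\ge2b_i+b_j+b_k-2\nu$. If $\mu_i=1$, looseness also gives $\tau\le\frac54(x_j+x_k)-\frac12(b_j+b_k)$. Therefore
$$w_i+4\nu\ge\begin{cases}4b_i+2(b_j+b_k)&\text{if }\mu_i=0,\\[2pt] \frac32b_i+\frac54(b_j+b_k)&\text{if }\mu_i=1.\end{cases}$$
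Up to symmetry, $\mu$ is $(0,0,0)$, $(0,0,1)$ or $(1,1,1)$. In these three cases, $F+4\nu(\tau+\sum b_i)$ is at least
$$4\sum b_i^2-q,\qquad 4b_1^2+4b_2^2+\tfrac32b_3^2-\tfrac74b_3(b_1+b_2),\qquad\tfrac32\Big(\sum b_i^2-q\Big),$$
respectively. All three are nonnegative, because $\sum b_i^2\ge q$ and $4b_i^2+\frac34b_3^2\ge3b_ib_3$. This proves the claim.

*Total loss in pivot steps.* Suppose that $\nu_T>0$. Then each edge of $T$ lies in the core of some set in the support. Otherwise all sets counted in the constraint for $T$ would share a vertex and have total weight at most $1$. So the degrees in $T$ differ by factors of at most $\eta^{-2}$, and every $S$ whose core meets $T$ has $|S|\ge\eta^3d(T)$.

A pivot step deactivates an active set $S$ with probability at least $\eta|S|/|R|$. Hence the sum of $1/|R|$, over the pivot steps at which $S$ is active, has expectation at most $1/(\eta|S|)$. The sets containing at least two vertices of $T$ have total weight at most $3/2$. By (5) and the claim, the expected loss over all pivot steps is at most
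$$\sum_T\frac43\nu_T\cdot\frac32\cdot\frac1{\eta^4d(T)}\le2\eta\,\mathrm{LP}.$$

*Total loss in retirements.* Retiring $S$ when $r=|S^\circ\cap R|$ loses at most $z_Sr^2/2\le\eta z_S\,r(|S|-r)$. The product $r(|S|-r)$ counts the pairs with $u\in S^\circ\cap R$ and $w\in S\setminus(S^\circ\cap R)$. At most $k(S)$ of them have $w\notin S^\circ$.

In every other such pair, $w$ was never a pivot, because $S$ was still active. So some opened core contains $w$ but not $u$. For a fixed pair, the probability that some opened core contains exactly one of its vertices is at most $2x_{uw}$. By (2), the expected loss is at most
$$\eta\Big(\sum_Sz_Sk(S)+2\sum_ex_ey_e\Big)\le2\eta\,\mathrm{LP}.\qquad∎$$

### 4.3 Filling the templates

Each opened set $S$ becomes a template, with one slot of the corresponding color for each vertex of $S$. Let $M_u$ be the number of opened sets that contain $u$, and put $D(W)=\sum_{u\in W}(M_u-1)$. Then $D(V_c)$ is the excess of slots over vertices in color $c$.

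**Lemma 4.3.** *For every fixed partition $\mathcal W$ of $V$, we have $\mathbb E\sum_{W\in\mathcal W}D(W)^2=O(\mathrm{LP})$.*

*Proof.* For a given draw, let $p_u$ be the weight of its sets that contain $u$. Let $S$ be its outcome, with $S=\emptyset$ if nothing is opened. The values $p_u$ sum to $1$ over all draws, so $M_u-1$ is the sum of the martingale differences $\mathbf 1[u\in S]-p_u$.

Condition on the past and on the pivot, if there is one, and let $S'$ be an independent copy of $S$. Then
$$\sum_W\mathrm{Var}|S\cap W|\le\tfrac12\mathbb E|S\oplus S'|^2\le2\,\mathbb E\big[|S|\,|S\setminus S'|\big]\le2\sum_ud(u)p_u(1-p_u)+4\,\mathbb E\,\mathrm{cost}(S).$$
The last step uses $|S|\le d(u)+|N[u]\oplus S|$. Summing over the draws gives
$$\mathbb E\sum_WD(W)^2\le2\sum_ud(u)\mathrm{Var}(M_u)+4\,\mathrm{LP}.$$

Put $M'=\max(M_u-1,0)$. Since $\mathbb EM_u=1$, we have $\mathbb EM'=\Pr[M_u=0]$. Given the history up to the first opened set containing $u$, the variable $M'$ has some mean $\lambda\le1$ and variance at most $\lambda$. Thus $\mathbb E[M'^2]\le2\,\mathbb EM'$, and $\mathrm{Var}(M_u)\le3\Pr[M_u=0]$.

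If $M_u=0$, none of the $d(u)-1$ positive edges at $u$ lies inside a piece. By Lemma 4.2 and (2), the expected number of positive edges not inside pieces is at most $2\,\mathrm{LP}$. Hence the vertices with $d(u)\ge2$ contribute at most $8\,\mathrm{LP}$ to $\sum_ud(u)\Pr[M_u=0]$.

If $d(u)=1$, then $\Pr[M_u=0]\le1-z_{\{u\}}\le\sum_{S\ni u}z_S|N[u]\oplus S|$, where $z_{\{u\}}=0$ if $\{u\}$ is not fair. These vertices contribute at most $2\,\mathrm{LP}$. ∎

*Proof of Lemma 3.3.* Divide the colors into at most $2t$ *groups*. Each color with $\beta_c>0$ is alone in its group, and the other colors are grouped by the value of $\alpha_c$. Let $\Gamma$ be the maximum of $|D(W)|$, where $W$ ranges over the vertex sets of all colors and all groups. By Lemma 4.3, $\mathbb E\,\Gamma=O(\sqrt{\mathrm{LP}})$.

Put each piece in its template. Place the other vertices in empty slots of their own colors for as long as possible. At most $\Gamma$ vertices of each color remain unplaced.

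Now repeat the following move. Take an unplaced vertex of a color $c$, and an empty slot of the same group in a template $S$ that has fewer than $\lfloor\alpha_c|S|\rfloor$ slots of color $c$. Recolor the slot to $c$ and fill it with the vertex. Templates remain fair under this move. Within each group, the numbers of empty slots and unplaced vertices always differ by at most $\Gamma$.

Suppose that no move is possible, and that a group with upper bound $\alpha$ still has an empty slot in a template $S$. Then $\lfloor\alpha|S|\rfloor\ge1$, so $\lfloor\alpha|S|\rfloor\ge|S|/(2t)$. Every color of this group with an unplaced vertex has $\lfloor\alpha|S|\rfloor$ slots in $S$, so there are at most $2t$ such colors. It follows that only $O_t(\Gamma)$ empty slots and unplaced vertices remain in total.

Apply Lemma 3.1(b), and split $X$ into fairlets. This removes at most $L|X|$ positive edges from the pieces and creates at most $t^3|X|$ pairs. The resulting clustering is fair. By (1), its cost is at most
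$$|E^+|+\sum_{S\text{ opened}}\left[\binom{|S|}2-2e(P_S)\right]+O_t(L\Gamma).$$
By Lemma 4.2 and (2), the expectation is at most $(7/3+8\eta)\mathrm{LP}+O_t(L\sqrt{\mathrm{LP}})$. Lemma 4.1 completes the proof. ∎

## 5 Conclusions

Exactly fair correlation clustering has a $(7/3+\varepsilon)$-approximation, for any number of colors, whenever the bounds have a fixed common denominator. The algorithm is of theoretical interest only, since the exponent of its running time is large. We do not claim that $7/3$ is optimal. Theorem 3.5 uses many different upper bounds, so it leaves open whether our ratio can be achieved for a uniform bound $1/t$ with an exponent independent of $t$.

## A Deferred Proofs of Section 3

### A.1 Proof of Lemma 3.1

(a) Let $S$ be fair, with $s=|S|>2t^3$. It suffices to remove a fair set of size $t$ so that the remainder is fair.

Put $r_c=t|S\cap V_c|/s$. Round these numbers at random to integers $f_c\in\{\lfloor r_c\rfloor,\lceil r_c\rceil\}$, preserving their expectations and their sum $t$. At most $2t$ of the $r_c$ lie within $t^2/s$ of a positive integer. Each of them misses that integer with probability at most $t^2/s$. Hence some rounding sends all of them to their nearest integers. We find one by fixing these values and rounding the others greedily.

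Remove $f_c$ vertices of each color $c$. The removed set is fair, because $t\alpha_c$ and $t\beta_c$ are integers. The remainder satisfies the upper bound for $c$ exactly when
$$t\alpha_c-f_c\le(t\alpha_c-r_c)s/t.$$
If $t\alpha_c-r_c\le t^2/s$, the left side is zero. Otherwise the right side exceeds $t$. The same argument applies to a positive lower bound.

(b) Split each template into fairlets by (a). Start with $X$ equal to the unplaced vertices together with the vertices of all fairlets that have an empty slot. Then $|X|\le2t^3D$.

The slacks $t\alpha_c|X|-t|X\cap V_c|$ and $t|X\cap V_c|-t\beta_c|X|$ are integers and are additive over disjoint sets. Their negative parts initially sum to at most $2t|X|\le4t^4D$. If some slack of $X$ is negative, then that slack is positive for some remaining fairlet, because $U$ is fair. Adding this fairlet to $X$ increases that slack and decreases none. After at most $4t^4D$ additions, $X$ is fair. ∎

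### A.2 A sampling lemma

Call a set function *$(\Lambda,s)$-smooth* if it has the form
$$h(S)=w_\emptyset+\sum_{u\in S}w_u+\sum_{\{u,v\}\subseteq S}w_{uv}+\sum_{\{u,v,v'\}\subseteq S}w_{uvv'},$$
where $|w_{uv}|\le\Lambda$, $|w_{uvv'}|\le\Lambda/s$, and each element shares nonzero terms with at most $\Lambda s$ other elements. The coefficients $w_u$ are arbitrary.

Put $h_Q(u)=h(Q\cup\{u\})-h(Q\setminus\{u\})$. Second differences of $h$ on sets of size at most $2s$ are at most $3\Lambda$ in absolute value. So whenever $|S\cup Q|\le2s$,
$$\Big|h(S)-h(Q)-\sum_{u\in S}h_Q(u)+\sum_{u\in Q}h_Q(u)\Big|\le2\Lambda|S\oplus Q|^2.\tag{6}$$

The next lemma is a form of exhaustive sampling [5, 18].

**Lemma A.1.** *Fix $\Lambda,\xi,m$, and let $h$ be $(\Lambda,s)$-smooth on a ground set divided into $m$ blocks. For each $j$, let $\mathcal F_j$ be a family of $s_j$-element subsets of block $j$ over which linear functions can be minimized in polynomial time. Suppose that $s_j\le\xi s$ and $\sum s_j\le s$. Then $h(S_1\cup\dots\cup S_m)$ can be minimized over $S_j\in\mathcal F_j$ in polynomial time, with additive error at most $5\Lambda\xi s^2$.*

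*Proof.* Start from an optimum and replace its blocks one at a time. When treating block $j$, let $Q$ be the current solution outside that block.

On block $j$, the vector $(h_Q(u)-w_u)_u$ is the expectation of
$$\big(|Q|w_{uv}+\tfrac12|Q|^2w_{uvv'}\big)_u$$
for independent uniform $v,v'\in Q$, where $w_{uvv}=0$. This random vector has at most $\Lambda s$ nonzero entries, each at most $2\Lambda s$ in absolute value. Hence some sample of $\ell$ pairs estimates $h_Q$ on the block with squared Euclidean error at most $4\Lambda^3s^3/\ell$.

Choose $S_j\in\mathcal F_j$ to minimize the estimated sum. By (6) and Cauchy–Schwarz, the replacement increases $h$ by at most $4\Lambda s_j^2+4\Lambda^{3/2}s^2/\sqrt\ell$. For a large constant $\ell$, these increases total at most $5\Lambda\xi s^2$. The algorithm tries all sequences of samples and keeps the best result. ∎

### A.3 Proof of Lemma 3.2

In this proof, a *constant* may depend on $t$, $\eta$ and $\delta$.

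**Step 1: choosing the threshold.** Unconstrained correlation clustering has a deterministic polynomial-time $3$-approximation [20]. Let $\mathcal Q$ be its output, and let $Q(u)$ be the part containing $u$. For $O\in\mathcal O$, put
$$\omega(O)=\sum_{u\in O}\big(|N[u]\oplus O|+|Q(u)\oplus O|\big).$$
The triangle inequality gives $\sum_O\omega(O)\le10\,\mathrm{OPT}$.

Call $O$ *tame* if $\omega(O)\le\eta^2|O|^2$, and *wild* otherwise. For a tame cluster, some part $Q_O\in\mathcal Q$ satisfies $|Q_O\oplus O|\le\omega(O)/|O|\le\eta^2|O|$. Distinct tame clusters have distinct parts. The *scale* of $O$ is $|Q_O|$ if $O$ is tame, and $|O|$ if it is wild.

Let $J$ be a large integer constant. Among the values $L=J^j\lfloor\delta\sqrt{\mathrm{OPT}}/J^J\rfloor$ with $0\le j<J$, choose one for which the clusters of scale in $(L,JL]$ have total $\omega$ at most $10\,\mathrm{OPT}/J$. Then $\mathrm{OPT}/L^2$ is bounded by a constant, and $L\ge2t^3$ because $\mathrm{OPT}$ is large.

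A cluster is *large* if its scale exceeds $L$, and *small* otherwise. Large clusters have size at least $L/2$, small clusters have size at most $2L$, and
$$I:=\sum_{O\text{ large}}\frac{\omega(O)}{|O|}\le\frac{40\,\mathrm{OPT}}{JL}.$$

Let $A_1,\dots,A_r$ be the large tame clusters, with parts $Q_1,\dots,Q_r$. Let $X_1,\dots,X_k$ be the large wild clusters, and let $A_0$ be their union. Since $|A_0|\le I/\eta^2$, the number $k$ is bounded by a constant.

We can guess the family $\{Q_1,\dots,Q_r\}$. To see this, let $Q$ be any other part of size greater than $L$, let $u\in Q$, and let $O$ be the cluster of $u$. If $O$ is tame, then $Q\ne Q_O$, so $|Q\cap O|\le|O\setminus Q|$ and $|Q\oplus O|\ge|Q|$. If $O$ is wild, then $|O|\ge L/2$ or $|Q\oplus O|\ge L/2$. By the bound on $\sum\omega(O)$, there are $O(\mathrm{OPT}/(\eta^2L))$ such vertices $u$. So there are only constantly many such parts, and we guess them.

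**Step 2: giving each vertex a home.** For $i\ge1$, call $u\in A_i$ *typical* if $|N[u]\oplus A_i|\le|A_i|/10$. At most $10\,\omega(A_i)/|A_i|\le10\eta^2|A_i|$ vertices of $A_i$ are not typical. Let $Y$ consist of all these vertices together with $A_0$. Then $|Y|$ is at most a constant times $\sqrt{\mathrm{OPT}}$.

Put $e_i(u)=|N[u]\cap A_i|$ for $0\le i\le r$. A random sample of $\ell$ vertices of $A_0$ estimates $e_0(u)$ with expected error at most $|A_0|/\sqrt\ell$. By guessing $|A_0|$ and a sample of constant size, we therefore obtain estimates $\tilde e(u)\ge0$ with
$$\sum_{u\in Y}|\tilde e(u)-e_0(u)|\le\eta\,\mathrm{OPT}.$$

Each vertex $u\in V$ now gets scores $n_0,\dots,n_r$. For $i\ge1$, let $n_i=|N[u]\cap Q_i|$ if this is at least $\eta|Q_i|$, and let $n_i=0$ otherwise. Let
$$n_0=\min\Big(\tilde e(u),\ d(u)-\max_{i\ge1}n_i\Big),$$
where an empty maximum is $0$. Put $\phi_i=n_i/\sum_jn_j$, or $\phi_i=0$ if all scores vanish.

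Put $u$ in the *home* $H_i$ with probability $\min(1,\max(0,3\phi_i-1))$. These probabilities sum to at most $1$, and with the remaining probability $u$ has no home. Since $\phi(2-3\phi)\le\frac35(1-\phi)$ for all $\phi$,
$$n_i\Pr[u\notin H_i]\le\tfrac35\sum_{j\ne i}n_j.\tag{7}$$
A typical $u\in A_i$ has $n_i\ge0.89|A_i|$ and $\sum_{j\ne i}n_j\le2(d(u)-n_i)\le0.42|A_i|$. So $\phi_i>2/3$, and $u$ always lies in $H_i$.

Call a positive edge inside a large cluster *lost* if it has an endpoint in $A_i\setminus H_i$ for some $i\ge0$. By (7), a vertex $u\in Y\cap A_i$ accounts in expectation for at most
$$\max(0,e_i(u)-n_i)+\tfrac35\sum_{j\ne i}n_j$$
lost edges. We bound these terms as follows.

- If $i\ge1$, then $e_i(u)-n_i\le2\eta|A_i|\le20\eta|N[u]\oplus A_i|$. Also $n_0\le e_0(u)+|\tilde e(u)-e_0(u)|$.
- If $j\ge1$, $j\ne i$ and $n_j>0$, then $\eta^2|A_j|\le2\eta n_j$. Hence $u$ has at least $(1-2\eta)n_j$ positive neighbors in $A_j$, and at least $(1-22\eta)n_j$ of them are typical.
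- If $i=0$, the previous item gives $e_0(u)-n_0\le|\tilde e(u)-e_0(u)|+2\eta\sum_{j\ge1}n_j$.

Note that $(3/5+2\eta)/(1-22\eta)\le2/3$. Apart from errors totaling $O(\eta)\mathrm{OPT}$, it therefore suffices to charge $2/3$ to two kinds of positive edges: those from $Y$ to typical vertices of other clusters, and those from $Y\setminus A_0$ to $A_0$. All these edges join different large clusters, and none is charged twice. By Markov's inequality, with probability at least $\eta/2$,
$$\text{the number of lost edges is at most }\tfrac23B+O(\eta)\mathrm{OPT}.\tag{8}$$

**Step 3: merging colors.** A color is *heavy* in $A_i$, for $i\ge1$, if it has at least $|A_i|/(2t)$ vertices there. *Scan* $A_1,\dots,A_r$ in order of increasing size and collect their heavy colors. Stop after the first cluster at which more than $3t$ colors have been collected, or when no cluster is left.

Let $K$ be a large constant. A color is *special* if it was collected, if it has $\beta_c>0$, or if it makes up more than a $1/K$ fraction of one of $X_1,\dots,X_k,V_{\rm small}$. There are constantly many special colors, and we guess them.

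Each special color forms its own *class*. The other colors are assigned independently and uniformly to $K$ further classes. The *profile* of a set is the vector of its class counts. There are polynomially many profiles.

For $S\in\{X_1,\dots,X_k,V_{\rm small}\}$, the squared counts of the random classes have expected sum at most $2|S|^2/K$. So for large $K$, with probability at least $3/4$, no random class exceeds a $1/t$ fraction of any of these sets. In that event,
$$\text{every set with the same profile as one of }X_1,\dots,X_k,V_{\rm small}\text{ is fair.}\tag{9}$$

For $i\ge1$, say that $u\in A_i\setminus H_i$ *clashes* if its class contains a color, other than its own, that is heavy in $A_i$. This has probability at most $2t/K$. Moreover, $\sum_{i\ge1}|A_i|\,|A_i\setminus H_i|\le100\,\mathrm{OPT}$. So with probability at least $3/4$, the sum of $|A_i|$ over all clashing vertices $u\in A_i$ is at most $800t\,\mathrm{OPT}/K$. For large $K$ this sum is at most $\eta\,\mathrm{OPT}$, and the number $\kappa$ of clashing vertices satisfies
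$$\kappa\le\min\big(\eta^2L/2,\ \mathrm{OPT}/(JL)\big).$$
These bounds, (8) and (9) hold together with probability at least $\eta/4$. Assume that they do.

For the analysis only, we remove the clashes. Suppose that $u\in A_i$ clashes. Then the color of $u$ is not special, and $A_i$ has a heavy color that is not special. So $A_i$ was not scanned, and more than $3t$ colors were collected. Some collected color $c$ therefore has $\beta_c=0$ and is not heavy in $A_i$. It is heavy in a scanned cluster $A_j$ with $|A_j|\le|A_i|$. Exchange $u$ with a previously unused vertex of color $c$ in $A_j\cap H_j$. Such a vertex exists because $1/(2t)>11\eta^2$.

Let $A_i'$ be the resulting sets, and put $P_i^*=A_i'\cap A_i\cap H_i$. If $\kappa_i$ vertices of $A_i\cap H_i$ were exchanged, then
$$|P_i^*\oplus Q_i|\le\frac{11\,\omega(A_i)}{|A_i|}+\kappa_i\le12\eta^2|A_i|,\qquad\sum_i\kappa_i|A_i|\le\eta\,\mathrm{OPT}.\tag{10}$$
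In particular, passing from the sets $A_i\cap H_i$ to the sets $P_i^*$ loses at most $\eta\,\mathrm{OPT}$ positive edges.

Let $\pi$ be a profile with total $|\pi|$. Call a set $P$ with profile $\pi'\le\pi$ *safe for $\pi$* if two conditions hold:

- the special colors satisfy their bounds in $\pi$;
- every other color $c$, lying in class $g$, satisfies $|P\cap V_c|+\pi_g-\pi'_g\le\alpha_c|\pi|$.

If $P$ is safe for $\pi$, then every superset of $P$ with profile $\pi$ is fair.

We check that $P_i^*$ is safe for the profile of $A_i'$. Among special colors, the exchanges decrease only colors with $\beta_c=0$. They increase only colors that are not heavy in the cluster concerned, and by at most $\eta^2|A_i|$. So the first condition holds. For a non-special color that is not heavy, the left side of the second condition is at most $|A_i|/(2t)+11\eta^2|A_i|\le|A_i|/t$. For a non-special heavy color $c$, every vertex of $A_i'\setminus P_i^*$ in its class belongs to $A_i\cap V_c$, so the left side is at most $|A_i\cap V_c|$.

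**Step 4: pieces for the tame clusters.** An *option* for $i\ge1$ is a triple $(\pi,\pi',m)$ of two profiles and an integer. For each option, consider the sets $P\subseteq H_i$ that have profile $\pi'$, satisfy $|P\cap Q_i|=m$, and are safe for $\pi$. Discard the option if there are none. Otherwise find one that maximizes $\sum_{u\in P}|N[u]\cap Q_i|$. This is a minimum-cost flow problem whose layers are the classes, the colors, the vertices, and two nodes for $Q_i$ and its complement.

Let $\mathbf A$ be the positive adjacency matrix with ones on the diagonal, and let $\mathbf v=\mathbf 1_P-\mathbf 1_{Q_i}$. Then
$$2e(P)+|P|=2\sum_{u\in P}|N[u]\cap Q_i|-\mathbf 1_{Q_i}^\top\mathbf A\mathbf 1_{Q_i}+\mathbf v^\top\mathbf A\mathbf v.$$
For the option determined by $A_i'$ and $P_i^*$, the computed set therefore satisfies $e(P)\ge e(P_i^*)-|P_i^*\oplus Q_i|^2$. By (10), these errors sum to $O(\eta)\mathrm{OPT}$.

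Guess the profile of $A_1\cup\dots\cup A_r$ and the number $\sum_i|P_i^*\oplus Q_i|$, which is at most $11I+\kappa$. By dynamic programming over $i$, choose one option for each $i$, with profile $\pi_i$ and computed set $P_i$. We require $\sum\pi_i$ and $\sum|P_i\oplus Q_i|$ to equal the guessed values, and we minimize
$$\sum_i\left[\binom{|\pi_i|}2-2e(P_i)\right].$$
The minimum is at most $\sum_i\big[\binom{|A_i|}2-2e(A_i\cap H_i)\big]+O(\eta)\mathrm{OPT}$.

**Step 5: pieces for the wild clusters.** Suppose that $k\ge1$. Put $s=|A_0|$ and $U=\{u\in H_0:d(u)\le s/\eta\}$. A vertex of $X_j$ with $d(u)>s/\eta$ has at most $s\le2\eta|N[u]\oplus X_j|$ edges in $X_j$. So restricting from $H_0$ to $U$ loses at most $4\eta\,\mathrm{OPT}$ further edges.

Encode $k$ disjoint subsets of $U$ as one subset of $U\times\{1,\dots,k\}$. The negative of the number of positive edges inside them is a $(1/\eta,s)$-smooth function.

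Sort $U$ by class. For a small constant $\xi$, cut $U$ into constantly many intervals, each lying in one class and containing at most $\xi s$ vertices of $A_0$. This is possible because $s\ge L/2$ is large. Guess the intervals and the number of vertices of each $X_j$ in each of them. With these numbers prescribed, linear minimization within an interval is a transportation problem.

Lemma A.1 now gives disjoint sets $P'_j\subseteq U$, each with the profile of $X_j\cap U$, such that
$$\sum_je(P'_j)\ge\sum_je(X_j\cap U)-5\xi s^2/\eta.$$
For small enough $\xi$, the error is at most $\eta\,\mathrm{OPT}$.

**Step 6: completing the pieces.** All the pieces are disjoint, because the homes are. Guess the profile of each $X_j$. Using vertices outside all pieces, extend each $P_i$ to a set of profile $\pi_i$, and each $P'_j$ to a set with the profile of $X_j$. There are enough vertices in every class, since these profiles sum to the profile of $V\setminus V_{\rm small}$.

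Let $\mathcal K$ be the resulting family. Its sets are fair, by safety and by (9). The remainder $V'$ has the profile of $V_{\rm small}$, so it is fair too. This is Property 1.

The set $V'\setminus V_{\rm small}$ lies in $A_0\cup\bigcup_{i\ge1}(A_i\setminus P_i)$, and $|V'|=|V_{\rm small}|$. Therefore
$$|V'\oplus V_{\rm small}|\le2\big(I/\eta^2+12I+\kappa\big)\le\delta\,\mathrm{OPT}/L$$
for large $J$. This is Property 2. Property 3 follows from Steps 4 and 5 together with (8), since each lost edge raises $\psi$ by $2$. ∎

### A.4 Proof of Theorem 3.5

Vertex Cover is NP-complete on graphs of maximum degree three [17]. Take such a graph with $m$ edges and no isolated vertices, where $m$ is large, and a budget $k\le m$.

Put $W=m^2$, $P=m^4$ and $s=16P^5$. Choose distinct primes in $(P,2P]$, one prime $q_0$ and one prime $q_e$ for each edge $e$. For each vertex $i$, choose $s_i\in[s,2s]$ such that:

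- $q_0$ divides $s_i$;
- $q_e$ divides $s_i+1$ for every edge $e$ at $i$;
- for every other edge $e$, the prime $q_e$ divides none of $s_i+1,\dots,s_i+W$.

The first two conditions define an arithmetic progression with at least $P$ terms in $[s,2s]$. The third excludes at most $mW<P$ of the first $P$ terms. So $s_i$ exists.

The positive graph consists of disjoint cliques $Q_i$ of sizes $s_i$, together with $k$ isolated vertices. There is a color $0$ with upper bound $1/q_0$, a color $e$ with upper bound $1/q_e$ for each edge, and a blank color with upper bound $1$.

Clique $Q_i$ has $\lfloor s_i/q_c\rfloor$ vertices of each non-blank color $c$. For each edge $e$, one further vertex in the clique of one endpoint has color $e$. All other vertices are blank.

Suppose there is a vertex cover of size at most $k$. Add one isolated vertex to the clique of each cover vertex. This makes room there for one more vertex of each incident edge color. If the extra vertex of color $e$ is not in such a clique, exchange it with a blank vertex in the clique of the other endpoint. Unused isolated vertices remain singletons. The result is a fair clustering of cost $O(ms)$.

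Conversely, suppose that a fair clustering costs less than $Ws/2$. By (1) and averaging within each clique, there are clusters $C_i$ with $\sum_i|C_i\oplus Q_i|<W$. These clusters are distinct. Write $|C_i|=s_i+j_i$, so that $|j_i|<W$ and $\sum j_i\le k$. The other clusters hold fewer than $k+W<P$ vertices in total, so they are entirely blank.

All vertices of color $0$ must fit in the clusters $C_i$, which forces every $j_i\ge0$. For each edge $e$, fitting all vertices of color $e$ then requires $j_i\ge1$ for an endpoint $i$ of $e$. Thus $\{i:j_i\ge1\}$ is a vertex cover of size at most $k$.

The gap between the two cases is $\Omega(m)$, and $n=O(m^{21})$. ∎
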